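# Quality Sensitive Price Competition under Correlated Fading and Random Demand: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical primaries that sell channels of privately known quality to a random number of secondaries. The qualities are positively correlated through a hidden environment, with monotone likelihood ratios. Demand is independent of the qualities, and penalties satisfy a single crossing condition. We show that one property of the demand, which we call regularity, governs the symmetric Nash equilibria (NEs). Under a regular demand, such as a known number of secondaries, every market has exactly one symmetric NE. It is explicit, and it sells the best channels first. Under every other demand, such as Poisson demand, these conclusions fail in suitable markets with three environments and arbitrarily weak correlation. With linear penalties, the qualities below the best can be sold in any prescribed order. With nonlinear penalties, there can be a continuum of symmetric NEs. With piecewise linear penalties and efficiently computable demand probabilities, finding a symmetric NE to inverse polynomial accuracy is PPAD-complete.

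## I. Introduction

A secondary spectrum market lets license holders (primaries) lease idle channels to unlicensed users (secondaries). For such a market to run without a central auctioneer, the primaries must be able to work out their prices, and those prices should direct the secondaries to the best channels. A primary knows the quality of its own channel, but neither the qualities of its rivals nor the number of buyers. Channels at one location share weather, obstacles and daily traffic, so a primary's own quality also tells it something about the competition.

Ghosh and Sarkar [1] analyzed this market with independent qualities. They found a unique and explicit symmetric Nash equilibrium (NE), in which a better channel remains the better offer after pricing. They noted that a random number of secondaries leaves this intact, and later ruled out asymmetric NEs [2]. The game is a pay-as-bid auction with unit demands. For a known number of units and affiliated signals, Milgrom and Weber [3], [4] constructed a monotone equilibrium, and McAdams [5] proved monotonicity and uniqueness results for one unit. Anderson and Holmberg [6] compared pricing rules in symmetric equilibrium when the traded volume is uncertain. Correlation is known to be able to destroy monotonicity in all-pay auctions [7], [8]. Hardness results for single-item first-price auctions are known under subjective priors [9], special tie-breaking rules [10] and general correlation [11]; see also [12]. Symmetric affiliated auctions have appeared on the tractable side [11]. We know of no earlier result that determines which demand laws preserve monotonicity, uniqueness or tractability.

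We determine these laws for qualities that are correlated through a hidden environment, and find that the three questions have the same answer. Let $W(u)$ be the probability of a sale when each rival is independently outranked with probability $u$. We call the demand *regular* if $uW'(u)/W(u)$ is nonincreasing (Section II). For regular demand we prove that the symmetric NE is unique, ordered by quality and explicit (Section III). For *every* irregular demand we construct markets in which the qualities below the best are sold in an arbitrary order, and markets with infinitely many symmetric NEs. We then show that computing an approximate symmetric NE with piecewise linear penalties is PPAD-complete (Section IV). Thus correlation with a known demand is harmless, and so is random demand with independent qualities. Together they make the pricing problem of two identical primaries as hard as finding an NE of a general game.

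*The proofs are collected in the Appendix.*

## II. System Model

There are $l\ge2$ primaries with one channel each, and $M$ secondaries who want one channel each. The number $M$ is independent of everything else. We assume $\Pr(1\le M\le l-1)>0$, since otherwise there is no competition. The *demand* consists of $l$ and the law of $M$.

An unobserved *environment* $\theta$ takes finitely many ordered values, with probabilities $\pi_\theta>0$. Given $\theta$, the channel states are independent, and each equals $i\in\{0,\dots,n\}$ with probability $q_i(\theta)>0$. A channel in state $0$ is unavailable, and higher states are better. Better environments favor better states:

**(A1)** For $j<i$, the ratio $q_i(\theta)/q_j(\theta)$ is nondecreasing in $\theta$.

The model of [1] has a single environment. A primary sees only its own state $i$, and its posterior is $\pi(\theta|i)\propto\pi_\theta q_i(\theta)$.

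A channel in state $i\ge1$ priced at $p$ has penalty $g_i(p)$, where $g_i$ is an increasing bijection of $\mathbb R$ with inverse $f_i$. Among the channels with penalty at most $v$, the $M$ with the lowest penalties are sold, or all of them if there are fewer. Ties are broken uniformly. A sale yields profit $p-c$, where $c$ is a transaction cost.

We describe an offer by its *discount* $b=v-g_i(p)$. Larger discounts are sold first, and negative discounts are never sold. The *margin* earned on a sale is
$$H_i(b)=f_i(v-b)-c .$$
We impose the single crossing condition of [1] on the range where it matters:

**(A2)** $0<H_1(0)<\dots<H_n(0)$, and for $j<i$ the ratio $H_i/H_j$ is strictly increasing on $\{b\ge0:H_j(b)>0\}$.

Linear penalties $g_i(p)=p-h_i$ with $c-v<h_1<\dots<h_n$ are an example. A *market* is a choice of $\pi$, $q$ and penalties satisfying (A1) and (A2).

**Definition 1.** A *strategy* $G=(G_1,\dots,G_n)$ gives a distribution function for the discount in each state. It is a *symmetric $\epsilon$-NE* if, when all primaries use $G$, a primary cannot raise its expected profit in any state by more than $\epsilon$. A *symmetric NE* is the case $\epsilon=0$.

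A primary that outranks $j$ rivals sells if and only if $M\ge l-j$. Accordingly, let
$$W(u)=\sum_{j=0}^{l-1}\binom{l-1}{j}u^j(1-u)^{l-1-j}\Pr(M\ge l-j).\tag{1}$$
Differentiating gives
$$uW'(u)=\sum_{j=0}^{l-1}\binom{l-1}{j}u^j(1-u)^{l-1-j}\,j\Pr(M=l-j),\tag{2}$$
so $W$ and $W'$ are positive on $(0,1)$. Suppose the rivals use a continuous strategy $G$, and put $B_\theta(b)=q_0(\theta)+\sum_{j\ge1}q_j(\theta)G_j(b)$. In state $i$, the sale probability and expected profit at $b\ge0$ are
$$r_i(b)=\sum_\theta\pi(\theta|i)\,W(B_\theta(b)),\qquad \phi_i(b)=H_i(b)\,r_i(b).\tag{3}$$

**Definition 2.** The demand is *regular* if the elasticity $e(u)=uW'(u)/W(u)$ is nonincreasing on $(0,1)$. Otherwise it is *irregular*.

The same condition is used in reliability theory to preserve the hazard rate order [13].

**Lemma 1.**

1. *Suppose $\Pr(M\ge l)=0$ and $(l-k)\Pr(M=k)/\Pr(M\ge k)$ is nondecreasing over the $k\ge1$ for which it is defined. Then the demand is regular. This covers every $M$ that is constant, or uniform on consecutive integers, within $\{1,\dots,l-1\}$.*
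2. *If $\Pr(M\ge l)>0$, the demand is irregular. This covers Poisson and geometric demand.*
3. *If $l\ge3$ and $M\in\{1,2\}$, the demand is irregular exactly when $0<\Pr(M=2)<1/(l-1)$.*

**Definition 3.** For a fixed demand, the *pricing problem* has as input a market with rational probabilities, rational piecewise linear margins and $H_n(0)\le1$, together with $1/\epsilon$ in unary. The output is a finitely supported symmetric $\epsilon$-NE.

## III. Regular Demand: Existence, Uniqueness and Computation

We first derive properties that every symmetric NE must have. They leave one candidate, which we compute and then verify.

### A. Structure of a symmetric NE

**Lemma 2.** *For any demand, a symmetric NE consists of continuous distribution functions. Every point in the support of $G_i$ maximizes $\phi_i$ and has a positive margin. The union of the supports is a bounded interval with left endpoint $0$.*

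Let $\omega=(\omega_1,\dots,\omega_n)$ be a permutation of the available states. A strategy *follows* $\omega$ if the support of $G_{\omega_k}$ lies weakly to the left of that of $G_{\omega_{k+1}}$ for every $k$. It is *quality ordered* if it follows $(1,\dots,n)$, so that better channels carry lower penalties.

**Theorem 1.** *If the demand is regular, every symmetric NE of every market is quality ordered.*

### B. Computation and uniqueness

Given $\omega$, define for $s\in[0,1]$
$$R_k(s)=\sum_\theta\pi(\theta|\omega_k)\,W\Big(q_0(\theta)+\sum_{j<k}q_{\omega_j}(\theta)+s\,q_{\omega_k}(\theta)\Big).$$
Starting from $b_0=0$, put
$$\xi_k(s)=H_{\omega_k}^{-1}\Big(H_{\omega_k}(b_{k-1})\frac{R_k(0)}{R_k(s)}\Big),\qquad b_k=\xi_k(1).\tag{4}$$
Provided that $H_{\omega_k}(b_{k-1})>0$ at each step, every $\xi_k$ is continuous and strictly increasing. Let $G^\omega$ be the strategy in which state $\omega_k$ offers $\xi_k(s)$ with $s$ uniform on $[0,1]$.

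**Lemma 3.** *For any demand, a symmetric NE that follows $\omega$ equals $G^\omega$.*

### C. Existence

**Theorem 2.** *If the demand is regular, every market has exactly one symmetric NE, namely $G^{(1,\dots,n)}$. If the probabilities $\Pr(M\ge k)$ are also rational, the pricing problem is solvable in polynomial time.*

*Remark.* In this NE the channels sold are almost surely the best ones available, however strong the correlation.

## IV. Irregular Demand: Disorder, Multiplicity and Hardness

A primary with a good channel expects strong rivals, and so expects a given discount to outrank few of them. If the elasticity is low when few rivals are outranked, this belief discourages discounting. The next three theorems show how far the effect can go.

The markets we construct have three environments, one of which can be given probability as close to $1$ as desired. The channel states can therefore be arbitrarily close to independent in total variation.

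**Theorem 3.** *Let the demand be irregular, and let $\omega$ be any permutation of $\{1,\dots,n\}$ with $n\ge3$ and $\omega_n=n$. There is a market with linear penalties that has exactly one symmetric NE, and this NE follows $\omega$.*

For instance, among the states $1,\dots,n-1$ the secondaries may always prefer the worse channel.

**Theorem 4.** *Let the demand be irregular and $n\ge4$. There is a market with nonlinear penalties and a continuum of symmetric NEs. In one of them, the states $1,\dots,n-1$ all use the same penalty distribution.*

**Theorem 5.** *Fix an irregular demand whose probabilities $\Pr(M\ge k)$, $k\le l$, can be approximated within $\delta$ in time polynomial in $1/\delta$. Its pricing problem is PPAD-complete, even for markets with three environments.*

Theorem 5 applies to two primaries facing Poisson demand with a rational mean. It also applies to a single secondary who is joined by a second one with a small rational probability.

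**Corollary 1.** *For a given demand, the following are equivalent.*

1. *The demand is regular.*
2. *Every market has a quality ordered symmetric NE.*
3. *Every market has at most one symmetric NE.*

*For a demand with rational probabilities, these are also equivalent to polynomial time solvability of the pricing problem, unless all of PPAD is solvable in polynomial time.*

## V. Discussion and Future Work

An operator who announces $M$ before prices are set obtains a unique, quality ordered symmetric NE whenever $1\le M<l$. This requires no knowledge of the channels or of their correlation.

Our results concern symmetric NEs and correlation through one ordered environment. Asymmetric NEs and general affiliation remain to be studied. The markets of Section IV are worst cases. In Theorem 3 the reordered states have similar margins and small total probability, and the NEs built for Theorem 4 all give the same profits. We do not know whether Theorem 5 holds for linear penalties or for constant $\epsilon$.

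## VI. Appendix

We use the following form of Chebyshev's sum inequality throughout.

**Observation 1.** Multiplying the weights of a weighted average by a positive nondecreasing sequence cannot lower the average of a nondecreasing sequence, or raise that of a nonincreasing one.

### A. Proofs of Section II

*Proof of Lemma 1.* In part 1, (1) and (2) show that $e(u)$ is an average of the numbers $j\Pr(M=l-j)/\Pr(M\ge l-j)$, which are nonincreasing in $j$. The weights are proportional to $\binom{l-1}{j}\Pr(M\ge l-j)\,(u/(1-u))^j$, so Observation 1 applies.

In part 2, $W(0)>0$. Hence $e(u)\to0$ as $u\to0$, while $e>0$ on $(0,1)$.

In part 3, put $A=(l-1)\Pr(M=2)$. Then $W(u)=u^{l-2}(A+(1-A)u)$, and $e'$ has the sign of $A(1-A)$. ∎

### B. Proofs of Section III

The proofs of Lemmas 2 and 3 adapt arguments of [1].

*Proof of Lemma 2.* Discount $0$ sells with positive probability, because $q_0(\theta)>0$. So every available state earns a positive profit, and almost surely uses a nonnegative discount with a positive margin.

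Suppose $G_i$ has an atom at $b$. With positive probability all rivals offer $b$ and $1\le M\le l-1$. In this event the offer $b$ sells with probability $M/l<1$, while any larger discount sells surely. A slightly larger discount is therefore strictly better, a contradiction.

Hence each $\phi_i$ is continuous on $[0,\infty)$, and every support point maximizes it. Finally, suppose a support point $b>0$ had an interval free of all supports immediately to its left. Lowering the discount would then raise the margin without changing the sale probability. ∎

Call a continuous strategy *sorted at* $b\ge0$ if, for some $k\ge1$, we have $G_i(b)=1$ for $i<k$ and $G_i(b)=0$ for $i>k$.

**Lemma 4.** *If the demand is regular, $G$ is sorted at $b$, and $b'>b$, then $r_i(b')/r_i(b)$ is nondecreasing in $i$.*

*Proof.* The number $B_\theta(b)$ is the average of $(1,\dots,1,G_k(b),0,\dots,0)$ with weights $q_i(\theta)$. By (A1) and Observation 1, it is nonincreasing in $\theta$. Also
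$$T_\theta:=\frac{B_\theta(b')}{B_\theta(b)}=1+\frac{\sum_{i\ge k}(G_i(b')-G_i(b))\,q_i(\theta)/q_k(\theta)}{G_k(b)+\sum_{0\le i<k}q_i(\theta)/q_k(\theta)}$$
is nondecreasing in $\theta$. Now
$$\log\frac{W(B_\theta(b'))}{W(B_\theta(b))}=\int_1^{T_\theta}e\big(sB_\theta(b)\big)\frac{ds}{s}.$$
Since $e$ is positive and nonincreasing, this is nondecreasing in $\theta$.

The ratio $r_i(b')/r_i(b)$ is the average of $W(B_\theta(b'))/W(B_\theta(b))$ with weights proportional to $\pi_\theta q_i(\theta)W(B_\theta(b))$. The claim follows from (A1) and Observation 1. ∎

*Proof of Theorem 1.* As in [5], we examine the lowest violation of the order. Suppose that for some $j<i$,
$$b:=\min\operatorname{supp}G_i\ <\ b':=\max\operatorname{supp}G_j,$$
and choose such a pair with $b$ smallest. Let $k$ be the least state with $G_k(b)<1$. If $G_{i'}(b)>0$ for some $i'>k$, then continuity gives
$$\min\operatorname{supp}G_{i'}<b<\max\operatorname{supp}G_k,$$
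contrary to the choice of $b$. So $G$ is sorted at $b$.

By Lemma 2, $\phi_j(b')\ge\phi_j(b)>0$. Lemma 4 and (A2) then give $\phi_i(b')>\phi_i(b)$. This is impossible, because $b$ maximizes $\phi_i$. ∎

*Proof of Lemma 3.* By Lemma 2 the supports are consecutive intervals $[b_{k-1},b_k]$ with $b_0=0$. On the $k$th interval, the profit $H_{\omega_k}(b)R_k(G_{\omega_k}(b))$ is a positive constant. This is (4). ∎

*Proof of Theorem 2.* Uniqueness follows from Theorem 1 and Lemma 3. The strategy $G^{(1,\dots,n)}$ is well defined, because $H_k(b_k)>0$ implies $H_{k+1}(b_k)>0$ by (A2). It is sorted at every $b\ge0$.

On $[b_{k-1},b_k]$ the profit $\phi_k$ is constant. By Lemma 4 and (A2), $\phi_i$ increases there if $i>k$, and decreases there while positive if $i<k$. Beyond $b_n$ the sale probabilities are constant. So $\phi_i$ is maximized on $[b_{i-1},b_i]$, and the strategy is an NE.

For rational piecewise linear data, $b_k$ is obtained from $b_{k-1}$ by an affine map whose coefficients have size polynomial in the input. Hence the numbers $\xi_k(j/T)$, $1\le j\le T$, can be computed exactly in time polynomial in the input and $T$. Let state $k$ choose uniformly among them. This changes each $G_k$ and its left limits by at most $1/T$, and so changes the profit of any discount with a nonnegative margin by at most $(l-1)/T$. Taking $T\ge2l/\epsilon$ gives an $\epsilon$-NE. ∎

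### C. Proofs of Section IV: a family of markets

From now on the demand is irregular. Given numbers $\pi_\theta,\alpha_\theta,\beta_\theta,\kappa_\theta$ for $\theta=1,2,3$, define
$$X_\theta(z)=\pi_\theta\beta_\theta W(\alpha_\theta+\beta_\theta z),\qquad Z=\sum_\theta X_\theta,\qquad \rho=\frac1Z\sum_\theta\kappa_\theta X_\theta,$$
$$a=\frac1Z\Big(\sum_\theta\kappa_\theta^2X_\theta'-\frac{(\sum_\theta\kappa_\theta X_\theta')^2}{Z'}\Big).\tag{5}$$
A decreasing $\rho$ will let beliefs offset the single crossing condition. A decreasing $a$ will let one group of states influence another without being influenced in return.

**Lemma 5.** *There are positive rationals $\pi_\theta,\alpha_\theta,\beta_\theta$ and rationals $-1\le\kappa_1<\kappa_2<\kappa_3\le1$ such that:*

1. *$\sum_\theta\pi_\theta=1$, with $\pi_2$ as close to $1$ as desired, and $\alpha_\theta+3\beta_\theta<1$;*
2. *$\beta_\theta/\alpha_\theta$ is nondecreasing and $(1-\alpha_\theta)/\beta_\theta$ is strictly increasing in $\theta$;*
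3. *$\rho'<0$ and $a'<0$ on $[0,2]$.*

*Proof.* By irregularity there are rationals $0<\alpha_3<\alpha_2<1$ with $e(\alpha_3)<e(\alpha_2)$. Put $\beta_2=\alpha_2$, $\beta_3=\alpha_3$ and $\alpha_1=1-\beta_1^2$.

We can write $W'(u)=(1-u)^jP(u)$ for a polynomial $P$ with $P(1)>0$, so $W''/W'$ is bounded above near $1$. A small $\beta_1$ therefore gives property 2 together with
$$\beta_1W''(\alpha_1)/W'(\alpha_1)<e(\alpha_3).$$

Fix a small rational $\mu>0$. Take $\pi$ proportional to $(\nu^3,1,\mu)$ and $\kappa=(-1,0,\nu^2)$, and let $\nu\to0$. Then $Z'(0)/Z(0)$ tends to a number strictly between $e(\alpha_3)$ and $e(\alpha_2)$. At $z=0$,
$$\rho'=\nu^2\frac{X_3}{Z}\Big(e(\alpha_3)-\frac{Z'}{Z}\Big)+O(\nu^3),$$
$$a'=\frac{X_1'}{Z}\Big(\frac{\beta_1W''(\alpha_1)}{W'(\alpha_1)}-\frac{Z'}{Z}\Big)+O(\nu^4).$$
The factor $X_1'/Z$ is positive and of exact order $\nu^3$. So both derivatives are negative for small $\nu$.

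Finally, multiply every $\beta_\theta$ by a small rational $\delta>0$. This preserves property 2 and replaces $\rho(z)$ and $a(z)$ by $\rho(\delta z)$ and $\delta a(\delta z)$. Properties 1 and 3 follow. ∎

Fix these numbers. Put $K=n-1$, and call $t=1,\dots,K$ the *middle states*. Given $0\le\sigma_1<\dots<\sigma_K$ and $\eta>0$, let
$$q_0(\theta)=\alpha_\theta,\qquad q_t(\theta)=\frac{\beta_\theta}{K}(1+\eta\sigma_t\kappa_\theta),\tag{6}$$
and give state $n$ the remaining probability. For small $\eta\sigma_K$ these probabilities are positive and satisfy (A1). Indeed, $q_1/q_0$ and each $q_{t+1}/q_t$ with $t<K$ are nondecreasing in $\theta$, and
$$q_n/q_K=K\big[(1-\alpha_\theta)/\beta_\theta-1+O(\eta\sigma_K)\big]$$
is increasing in $\theta$.

For a continuous strategy and a discount $b\ge0$ with $G_n(b)=0$, put
$$z=\frac1K\sum_tG_t(b),\qquad y=\frac1K\sum_t\sigma_tG_t(b).$$
Let $\tilde Z$ and $\tilde\rho$ be defined like $Z$ and $\rho$, but with $X_\theta$ evaluated at $z+\eta\kappa_\theta y$. Then (3) becomes
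$$N_t\,r_t(b)=\tilde Z\,(1+\eta\sigma_t\tilde\rho),\qquad N_t=\sum_\theta\pi_\theta\beta_\theta(1+\eta\sigma_t\kappa_\theta).\tag{7}$$

The next lemma keeps state $n$ apart from the middle states.

**Lemma 6.** *Suppose $H_1,\dots,H_K$ satisfy (A2), and each $\log H_t$ decreases at rate at least $\lambda>0$ where $b\ge0$ and $H_t>0$. Let $H_n(b)=H_n(0)(1-b/\Gamma)$ with $H_n(0)>H_K(0)$. For large $\Gamma$, (A2) holds and so do the following.*

1. *In every symmetric NE, the support of $G_n$ lies weakly to the right of all other supports.*
2. *Let $G_1,\dots,G_K$ be continuous, with supports whose union is $[0,\bar b]$. Suppose that, with $G_n(\bar b)=0$, every support point of $G_t$ maximizes $\phi_t$ on $[0,\bar b]$. Then defining $G_n$ by the last step of (4), with $b_{n-1}=\bar b$, gives a symmetric NE.*

*Proof.* Fix a continuous strategy and $0\le b<b'$. The number $r_i(b')/r_i(b)-1$ is a weighted average of the nonnegative numbers $W(B_\theta(b'))/W(B_\theta(b))-1$. For $i=n$, each weight is at least
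$$\mu=\min_\theta\pi(\theta|n)W(q_0(\theta))\in(0,1].$$
Hence
$$\frac{r_n(b')}{r_n(b)}\ge1+\mu\Big(\frac{r_t(b')}{r_t(b)}-1\Big)\ge\Big(\frac{r_t(b')}{r_t(b)}\Big)^{\mu}.$$
The middle margins are positive only on a bounded range of discounts $b\ge0$. For large $\Gamma$, $\log H_n$ decreases on that range at a rate below $\mu\lambda$. So (A2) holds, and $\phi_n/\phi_t^\mu$ is strictly increasing where $H_t>0$.

In particular, $\phi_t(b')\ge\phi_t(b)>0$ implies $\phi_n(b')>\phi_n(b)$. With Lemma 2 this proves part 1.

For part 2, apply the same implication with $b'=\bar b$ and a state $t$ whose support contains $\bar b$. It shows that state $n$ gains nothing below $\bar b$. Beyond $\bar b$, the profit $\phi_n$ is constant on the support of $G_n$ and then decreases. Consequently each $\phi_t$ decreases beyond $\bar b$ while it is positive. ∎

### D. Proofs of Section IV: disorder and multiplicity

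*Proof of Theorem 3.* Use (6) with $\sigma_t=t$ and with $\eta\beta_\theta$ in place of $\beta_\theta$. Assumption (A1) still holds for small $\eta$. Formula (7) holds with the original $X_\theta$ and $N_t$ once $z$ and $y$ are multiplied by $\eta$, so now $0\le z\le\eta$.

Let $k(t)$ be the position of $t$ in $\omega$, and put $e_0=Z'(0)/Z(0)$ and $\rho_0=-\rho'(0)$. Both constants are positive. Define
$$H_t(b)=1+\eta\zeta_t-b,\qquad \zeta_t=\frac{\rho_0}{e_0}\Big(t+\frac{k(t)}K\Big),$$
and take $H_n(b)=\Gamma-b$ as in Lemma 6. The $\zeta_t$ increase strictly, so these margins come from linear penalties and satisfy (A2).

Let $\eta\to0$ with $K$ fixed. All $o(1)$ terms below are uniform over strategies and intervals. Consider a continuous strategy whose middle supports end at $\bar b$, with $G_n(\bar b)=0$. Write $\Delta$ for the increment over a subinterval of $[0,\bar b]$. Since $0\le\Delta y\le K\Delta z$, the mean value theorem gives
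$$\Delta\log r_t=(e_0+o(1))\Delta z,\qquad \Delta\tilde\rho=(-\rho_0+o(1))\Delta z.\tag{8}$$

We claim that every symmetric NE, and also $G^\omega$, satisfies
$$\bar b=O(\eta),\qquad \Delta b=(e_0+o(1))\Delta z.\tag{9}$$
In an NE, Lemmas 2 and 6 show that $G_n(\bar b)=0$ and that every point of $[0,\bar b]$ is optimal for some middle state. A state that is optimal at the right end of an interval has $-\Delta\log H_t\le\Delta\log r_t$. Applied to $[0,\bar b]$, this gives $\bar b=O(\eta)$, and hence $-\Delta\log H_t=(1+o(1))\Delta b$ for all $t$. A state that is optimal at the left end satisfies the reverse inequality. Together with (8), these prove (9).

In $G^\omega$ we have $-\Delta\log H_t=\Delta\log r_t$ on the support of $G_t$. By induction $b_k=O(\eta)$ for $k\le K$, so $G^\omega$ is well defined. Summing over the supports gives (9).

By (7), (8) and (9),
$$\begin{aligned}\Delta\log\frac{\phi_t}{(1-b)\tilde Z}&=\Delta\log\Big(1+\frac{\eta\zeta_t}{1-b}\Big)+\Delta\log(1+\eta t\tilde\rho)\\&=\eta\Big(\frac{\rho_0k(t)}K+o(1)\Big)\Delta z.\end{aligned}$$
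So for small $\eta$, the ratio $\phi_t/\phi_{t'}$ is strictly increasing on $[0,\bar b]$ whenever $k(t)>k(t')$.

In an NE, no support point of $t$ can then lie below one of $t'$. The NE follows $\omega$, and equals $G^\omega$ by Lemma 3. Conversely, under $G^\omega$ each $\phi_t$ increases on the middle supports before its own and decreases on those after it. Lemma 6 shows that $G^\omega$ is an NE. ∎

Call $-(\log H)'$ the *decay rate* of a margin $H$. The ratio condition in (A2) holds if the decay rates are strictly decreasing in the state. This order survives linear continuation, because a rate $\lambda$ at the junction becomes $\lambda/(1-\lambda s)$ at distance $s$ beyond it.

*Proof of Theorem 4.* Use (6) with $\sigma_t=t$ and small $\eta$. Let every middle state choose $b$ uniformly on $[0,1]$, so that $z=b$ and $y=(K+1)b/2$. With $r_t$ given by (7), define
$$H_t(b)=t\,r_t(0)/r_t(b)\qquad(0\le b\le1),$$
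and continue $H_t$ along its tangents outside this interval. On $[0,1]$ its decay rate is
$$\frac{\tilde Z'}{\tilde Z}+\frac{\eta t\,\tilde\rho'}{1+\eta t\tilde\rho},$$
where the derivatives are in $b$. For small $\eta$ we have $\tilde\rho'<0$, and the rate is positive and strictly decreasing in $t$. Choose $H_n$ by Lemma 6. Each $\phi_t$ is constant on $[0,1]$, so that lemma gives a symmetric NE.

Now take any differentiable $\psi$ on $[0,1]$ with $\psi(0)=\psi(1)=0$ and $|\psi'|<1/2$. Adding $(\psi,-2\psi,\psi)$ to $(G_1,G_2,G_3)$ leaves $z$ and $y$ unchanged. The profits $\phi_t$ are unchanged too, so every such $\psi$ gives a symmetric NE. ∎

### E. Proofs of Section IV: hardness

We first show that an approximate NE distributes the middle states over ranks in $[0,1]$ almost optimally, for costs that we may choose freely. We then choose costs that encode a hard game.

An *assignment* is a family $m=(m_1,\dots,m_K)$ of nonnegative measurable functions on $[0,1]$ with $\sum_tm_t=1$ and $\int m_t=1/K$. Given cost functions $\chi_t$, put
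$$y_m(z)=\sum_t\sigma_t\int_0^zm_t,\qquad J(m';m)=\sum_t\int_0^1(\sigma_t\,a\,y_m-\chi_t)\,m_t' .$$

**Lemma 7.** *There is a constant $C$, depending only on the demand and the numbers in Lemma 5, with the following property. Let $Q\ge K\ge2$. Let the $\sigma_t\in[0,4]$ be rational with gaps at least $1/Q$. Let the $\chi_t:[0,2]\to\mathbb R$ be bounded by $Q$ and $Q$-Lipschitz. Let $1/\eta\ge Q^C$ be an integer.*

*Then (6) can be completed to an input market of the pricing problem in which every symmetric $\eta^8$-NE yields an assignment $m$ with*
$$J(m';m)\le J(m;m)+Q^C\eta\quad\text{for all assignments }m',\tag{10}$$
$$\Big|1-G_t(1/2)-K\int_{1/2}^1m_t\Big|\le Q^C\eta\quad\text{for all }t.\tag{11}$$
*Given approximate values of the $\chi_t$ and of the demand probabilities, the market is computable in time polynomial in $1/\eta$ and the size of the $\sigma_t$.*

*Proof.* In this proof, $O(\cdot)$ hides factors polynomial in $Q$. "Constants" do not depend on $Q$ or $\eta$.

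*Step 1: the margins.* On $[0,2]$ let
$$H_t^*(b)=\frac{\exp(-\eta^2\chi_t(b))}{Z(b)(1+\eta\sigma_t\rho(b))}.$$
Almost everywhere, its decay rate is
$$\frac{Z'}{Z}+\frac{\eta\sigma_t\rho'}{1+\eta\sigma_t\rho}+\eta^2\chi_t'.$$
This lies between two positive constants. Since $\rho'<0$, it exceeds the rate of state $t+1$ by at least $\mathrm{const}\cdot\eta/Q-2Q\eta^2\ge\eta^2$.

Divide $[0,2]$ into cells of length $\eta^4$. Let $\hat H_t$ be linear on each cell, with rational values within $\eta^8$ of $H_t^*$ at the endpoints, and continue its end pieces linearly. On each cell, the decay rate of $\hat H_t$ is within $O(\eta^4)$ of the average rate of $H_t^*$. So the rates remain strictly ordered and bounded below, and all $\hat H_t$ are negative beyond a constant $b^*$. Also $\hat H_t=H_t^*(1+O(\eta^4))$ on $[0,2]$. Put
$$H_t=\frac{1+t/K}{3}\cdot\frac{\hat H_t}{\hat H_t(0)},\qquad H_n(b)=1-\eta^4b .$$
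These margins satisfy (A2).

*Step 2: good offers.* Fix a symmetric $\eta^8$-NE, which may have atoms. Attach an independent uniform tie-breaking number to each discount. Call the resulting pair an offer $o$, and order offers lexicographically. Ties now have probability zero.

Let $G_i(o)$ be the probability that state $i$ makes an offer below $o$. With $G_i(o)$ in place of $G_i(b)$, formula (3) gives the sale probability $r_i(o)$ and the profit $\phi_i(o)$ of any offer with discount $b\ge0$. Offers with $b<0$ earn $0$.

The number $V_i=\sup_o\phi_i(o)$ is also the supremum of the profits from deviations, because a slight increase in the discount wins all ties. Discount $0$ shows that $V_i$ is at least a positive constant. Call $o$ *good for $i$* if $\phi_i(o)\ge V_i-\eta^4$. By Markov's inequality, the offer of state $i$ is good for $i$ with probability at least $1-\eta^4$. Such an offer has $b\ge0$ and $H_i(b)>0$.

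*Step 3: state $n$ rarely offers $b\le b^*$.* Let $\zeta$ be the smaller of $1/2$ and the probability that it does so. If $\zeta>2\eta^4$, some offer $o$ that is good for $n$ has $G_n(o)\le\zeta/2$, and hence $b\le b^*$.

Switching from $o$ to the discount $b^*+1$ raises each $B_\theta$ by at least $q_n(\theta)\zeta/2$, from a value in $[\alpha_\theta,1-\frac34q_n(\theta)]$. Here $q_n(\theta)\ge\beta_\theta$, and $W'$ is bounded away from zero on $[\alpha_\theta,1-\beta_\theta/2]$. So the sale probability rises by at least $\mathrm{const}\cdot\zeta$, while the margin falls by $O(\eta^4)$. As $o$ is good, $\zeta=O(\eta^4)$. It follows that (7) holds up to $O(\eta^4)$ for all offers with $0\le b\le b^*$.

*Step 4: the assignment.* The rank $z(o)=\frac1K\sum_tG_t(o)$ is uniform on $[0,1]$ when $o$ is the offer of a uniformly chosen middle state. Let $Km_t$ be its density in state $t$. Then $m$ is an assignment.

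For any $o$, the sets $\{o'<o\}$ and $\{o':z(o')\le z(o)\}$ differ by a null set in every middle state. Hence the number $y$ in (7) equals $y_m(z(o))$.

*Step 5: expansion of the profits.* Put $P_t(o)=\hat H_t(b)N_tr_t(o)$, a positive multiple of $\phi_t(o)$, and let $\bar P_t$ be its supremum. If $o$ is good for $t$, then $\log P_t(o)\ge\log\bar P_t-O(\eta^4)$.

Discount $0$ gives $\bar P_t\ge1-O(\eta^2)$. For $b>2$ we have $P_t\le Z(1)/Z(2)+O(\eta)$. So an offer $o$ that is good for some middle state has $0\le b\le2$. For such an offer and every $t$,
$$\log P_t(o)=\Lambda+\log\frac{1+\eta\sigma_t\tilde\rho}{1+\eta\sigma_t\rho(b)}-\eta^2\chi_t(b)+O(\eta^4),\qquad \Lambda=\log\frac{\tilde Z}{Z(b)}.\tag{12}$$

Some offer of rank at most $2\eta^4$ is good for a middle state $t_0$. For that offer $\hat H_{t_0}(b)\le\hat H_{t_0}(0)$ and $y=O(\eta^4)$, which gives $\bar P_{t_0}\le1+O(\eta^2)$. Thus the left side of (12) is at most $O(\eta^2)$ for $t=t_0$, and at least $-O(\eta^2)$ for a state for which $o$ is good. Hence
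$$|\Lambda|=O\big(\eta|\tilde\rho-\rho(b)|+\eta^2\big).$$
In particular $\Lambda=O(\eta)$. Since $Z'$ is bounded away from zero, $b=z+O(\eta)$. Then $\tilde\rho-\rho(b)=O(\eta)$, and the same bound improves to $\Lambda=O(\eta^2)$.

Expanding $Z(b)=\tilde Z+O(\eta^2)$ around $z$ now gives
$$b-z=\eta y\,\frac{\sum_\theta\kappa_\theta X_\theta'(z)}{Z'(z)}+O(\eta^2).$$
By (5),
$$\tilde\rho-\rho(b)=\frac{\sum_\theta\kappa_\theta X_\theta'(z)\,\big(\eta\kappa_\theta y-(b-z)\big)}{Z(z)}+O(\eta^2)=\eta\,a(z)\,y+O(\eta^2).$$
Writing $\Pi_t=\sigma_ta\,y_m-\chi_t$, we obtain from (12)
$$\log P_t(o)=\Lambda+\eta^2\Pi_t(z)+O(\eta^3).$$

*Step 6: optimality.* Let $w_t=\eta^{-2}\log\bar P_t$. Every state has a good offer, so $w_t=O(1)$. If $o$ is good for $t$, then for every middle state $t'$,
$$\Pi_{t'}(z)-w_{t'}\le-\Lambda/\eta^2+O(\eta)\le\Pi_t(z)-w_t+O(\eta).$$
The remaining offers of state $t$ have probability at most $\eta^4$. Therefore, for every assignment $m'$,
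$$\sum_t\int(\Pi_t-w_t)m_t\ \ge\ \int\max_t(\Pi_t-w_t)-O(\eta)\ \ge\ \sum_t\int(\Pi_t-w_t)m_t'-O(\eta).$$
The terms in $w_t$ cancel, which proves (10). Finally, (11) holds because $b=z+O(\eta)$ for good offers and $Km_t\le K$. ∎

*Proof of Theorem 5.*

*Membership.* Form a grid from $0$ and all discounts $b\ge0$ at which some margin is a nonnegative multiple of $\epsilon/2$. Restrict each state to the grid points where its margin is nonnegative. Rounding a profitable discount up to the grid loses at most $\epsilon/2$ in margin and does not lower the sale probability. So a symmetric $\epsilon/2$-NE of this finite game is a symmetric $\epsilon$-NE of the market.

The grid has polynomial size. Nash's map on the $n$ strategy simplices has a polynomial Lipschitz constant and can be evaluated to the required accuracy in polynomial time. Finding an approximate fixed point, and hence such an equilibrium, is in PPAD [14], [15].

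*The hard problem.* Rubinstein [16, Theorem 1] proved that, for some positive constant accuracy, finding an approximate NE is PPAD-complete in polymatrix games of degree three with two actions per player. Suppose there are $d$ players, and let $x_i$ be the probability that player $i$ uses its first action. After scaling by a constant, the payoff advantage of that action is
$$D_i(x)=C_{i0}+\sum_{j\ne i}C_{ij}x_j,\qquad |C_{i0}|+\sum_{j\ne i}|C_{ij}|\le1 .$$
It is therefore PPAD-hard, for some constant $\epsilon_0>0$, to find $x\in[0,1]^d$ such that for all $i$,
$$D_i(x)>\epsilon_0\Rightarrow x_i=1,\qquad D_i(x)<-\epsilon_0\Rightarrow x_i=0.\tag{13}$$
We may assume that $d$ is large. From here on, $O(\cdot)$ hides only constants.

*Step 1: writing the coefficients as integrals.* We define functions $S_1,\dots,S_d$ on $[0,1]$. Split $[0,1]$ into $d(d-1)$ equal windows, one for each ordered pair $i\ne j$. In window $(i,j)$:

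- $S_j$ rises linearly from $0$ to $1$ on the first third, equals $1$ on the middle third, and returns linearly to $0$ on the last third.
- $S_i$ is a symmetric tent on the middle third and is zero elsewhere. Its signed height makes $-\int a'S_i$ over the window equal to $\gamma C_{ij}$.
- All the other functions vanish.

Since $a'$ is negative and bounded away from zero, we can take $\gamma=\mathrm{const}/d^2$ with all heights in $[-1,1]$. Each $S_i$ is then bounded by $1$, is $O(d^2)$-Lipschitz, and vanishes at $0$ and $1$.

Let $A_{ij}=\int_0^1aS_i'S_j$. For $i\ne j$, window $(j,i)$ contributes nothing to $A_{ij}$, because $S_i'=0$ there wherever $S_j\ne0$. Integration by parts gives
$$A_{ij}=\gamma C_{ij}\quad(i\ne j),\qquad \lambda_i:=A_{ii}=-\tfrac12\int_0^1a'S_i^2.\tag{14}$$
Note that $0<\lambda_i=O(1)$.

*Step 2: the market.* Let $N=d^{12}$ and $K=dN$. For $1\le i\le d$ and $0\le k<N$, define the *slot*
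$$I_{i,k}=\Big[\frac{kd+i-1}K,\frac{kd+i}K\Big)\subset\Big[\frac kN,\frac{k+1}N\Big).$$
Label the middle states by the same pairs $(i,k)$, with $k$ read modulo $N$. State $(i,k)$ has *home slot* $I_{i,k}$ and *away slot* $I_{i,k-1}$. Let $m^0$ be the assignment that places every state in its home slot.

Choose rationals
$$\sigma_{i,k}=2+S_i(k/N)+O(N^{-2})$$
with gaps at least $1/(KN^2)$. To do so, round to multiples of $N^{-2}$ and add distinct offsets $j/(KN^2)$ with $0\le j<K$. Number the states in increasing order of $\sigma$.

On $[0,1]$ define
$$\chi_{i,k}(z)=\sigma_{i,k}\,a(z)\,y_{m^0}(z)+K^{12}\operatorname{dist}(z,I_{i,k}\cup I_{i,k-1})+\tau_{i,k}(z),$$
and extend it as a constant on $[1,2]$. Here $\tau_{i,k}=0$ for $k\ne0$. The function $\tau_{i,0}$ is zero on $I_{i,0}$, and equals $(\lambda_is-\gamma C_{i0})/K$ at relative position $s\in[0,1]$ in $I_{i,N-1}$. It is continuous, linear between these two slots, and constant on either side of them.

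Apply Lemma 7 with $Q=K^{13}$ and an inverse polynomial $\eta$ such that $Q^C\eta\le K^{-3}$. All the real numbers involved can be approximated to the required accuracy in polynomial time, so this is a polynomial time construction. Let $m$ be the assignment obtained from a symmetric $\eta^8$-NE.

*Step 3: states stay in their two slots.* Removing the distance term from $J$ leaves
$$J_0(m';m)=\sum_t\int\big(\sigma_ta\,(y_m-y_{m^0})-\tau_t\big)m_t'.$$
This is $O(1)$, and is $O(1)$-Lipschitz in each argument for the norm $\sum_t\|m_t\|_1$.

Taking $m'=m^0$ in (10) shows that the total distance cost of $m$ is $O(1)$. So the mass at distance at least $K^{-6}$ from its own two slots is $O(K^{-6})$. Since $m_t\le1$, each state has at most $4K^{-6}$ further mass outside its slots. The total misplaced mass is therefore $O(K^{-5})$.

Call an assignment *admissible with parameter* $x'\in[0,1]^d$ if every state $(i,k)$ has mass $x_i'/K$ in its away slot and the rest in its home slot. Let $x_i/K$ be the away mass of state $(i,0)$ under $m$.

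State $(i,k)$ and slot $I_{i,k}$ both have total mass $1/K$. So the away masses of $(i,k)$ and $(i,k+1)$ differ by at most the misplaced mass of that state plus the misplaced mass in that slot. Summing over $k$, every state $(i,k)$ has away mass $x_i/K+O(K^{-5})$.

Correcting each slot separately gives an admissible $\hat m$ with parameter $x$, at distance $O(K^{-4})$ from $m$. Admissible assignments have no distance cost, and the distance cost of $m$ is nonnegative. Hence (10) gives
$$J_0(m';\hat m)\le J_0(\hat m;\hat m)+O(K^{-3})\quad\text{for all admissible }m'.\tag{15}$$

*Step 4: evaluating (15).* In passing from $m^0$ to $\hat m$, state $(j,k+1)$ replaces mass $x_j/K$ of state $(j,k)$ in slot $I_{j,k}$. Moreover,
$$\sigma_{j,k+1}-\sigma_{j,k}=S_j\big(\tfrac{k+1}N\big)-S_j\big(\tfrac kN\big)+O(N^{-2}).$$
This includes $k=N-1$, since $S_j(0)=S_j(1)$. Summing over the slots to the left of $z$ gives
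$$y_{\hat m}(z)-y_{m^0}(z)=\frac1K\Big(\sum_jx_jS_j(z)+O(d^3/N)\Big).$$

Let $m'$ be admissible with parameter $x'$. Apart from the $\tau$ terms, slot $I_{i,k}$ contributes to $J_0(m';\hat m)-J_0(m^0;\hat m)$ the product of $x_i'/K$, the difference $\sigma_{i,k+1}-\sigma_{i,k}$, and an average of $a\,(y_{\hat m}-y_{m^0})$ over the slot.

Summing over $k$ gives a Riemann–Stieltjes sum against $S_i$. The function $a\sum_jx_jS_j$ is $O(d)$ in size and $O(d^3)$-Lipschitz, and $S_i$ has total variation $O(d^2)$. Therefore
$$K^2\big[J_0(m';\hat m)-J_0(m^0;\hat m)\big]=\sum_{i,j}x_i'A_{ij}x_j-K^2\sum_i\int\tau_{i,0}\,m_{i,0}'+O(d^6/N).$$
Since $\lambda_i>0$,
$$K^2\int\tau_{i,0}\,m_{i,0}'\ \ge\ \tfrac12\lambda_i(x_i')^2-\gamma C_{i0}x_i',$$
with equality when the away mass fills the left end of its slot.

Put
$$F_i(s)=s\big(\lambda_ix_i+\gamma D_i(x)\big)-\tfrac12\lambda_is^2 .$$
Use the equality case for $m'$ and the inequality for $\hat m$. Then (14) and (15) give
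$$\sum_iF_i(x_i')\le\sum_iF_i(x_i)+O(d^{-6})\qquad\text{for all }x'\in[0,1]^d.$$
Change only coordinate $i$, by $h=\pm d^{-3}$. Whenever $x_i+h\in[0,1]$, we obtain
$$\gamma D_i(x)\,h-\tfrac12\lambda_ih^2\le O(d^{-6}).$$
Thus $D_i(x)\le O(1/d)$ unless $x_i>1-d^{-3}$, and $D_i(x)\ge-O(1/d)$ unless $x_i<d^{-3}$.

*Step 5: reading off the solution.* State $(i,0)$ has its home slot below $1/2$ and its away slot above $1/2$. By (11) and Step 3,
$$1-G_{(i,0)}(1/2)=x_i+O(K^{-3}).$$
Compute these $d$ numbers from the equilibrium, and round each one that lies within $2d^{-3}$ of $0$ or $1$ to that endpoint. Every coordinate of the resulting vector, and hence every $D_i$, is within $3d^{-3}$ of its value at $x$. For large $d$, Step 4 shows that this vector satisfies (13). ∎

*Proof of Corollary 1.* Regularity implies the other statements by Theorem 2. If the demand is irregular, Theorem 3 with $\omega=(2,1,3)$ refutes statement 2, Theorem 4 refutes statement 3, and Theorem 5 gives the hardness. ∎
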